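# How little can regression adjustment hurt? A sharp rate under Neyman's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin [*Ann. Appl. Stat.* **7** (2013) 295–318] showed that least squares adjustment with treatment–covariate interactions is asymptotically at least as precise as the difference in means. This paper asks how nearly any estimator can keep that promise in a finite sample. The setting is a completely randomized experiment with $n$ subjects, two groups whose shares are bounded away from zero, and unrestricted real outcomes. An estimator's *harm* is its worst-case excess mean squared error over the difference in means, as a fraction of Neyman's variance bound. Estimators with harm at most $\eta_n$ for all covariate values can be asymptotically equivalent to Lin's, whenever his regularity conditions hold, if and only if $n^2\eta_n\to\infty$. The lower bound covers all estimators. The upper bound comes from a slightly biased, nonlinear estimator. When the covariates are useful, Lin's own estimator and its exactly unbiased versions have harm of order at least $1/n$.

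## 1. Introduction

Freedman (2008) warned that adjusting an experiment for covariates can make the estimated treatment effect less precise. Lin (2013) replied that the danger disappears in large samples once the regression includes all treatment × covariate interactions. That guarantee concerns limits along well-behaved sequences of populations. A researcher who commits to an estimator in advance faces a single population, which may not be well behaved. How much precision must she put at risk in order to benefit from the covariates?

This paper determines the order of magnitude, for completely randomized two-group experiments with group shares bounded away from zero and unrestricted outcomes. Measure the worst possible loss as a fraction of the expected squared standard error of the unadjusted estimate, and call it the harm. I show that:

1. An estimator with harm $o(n^{-2})$ differs from the difference in means by a negligible fraction of a standard error, at every population. Such an estimator makes no first-order use of the covariates.
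2. Any allowance of larger order than $n^{-2}$ is enough to match Lin's estimator under his conditions. The bound on harm itself needs no conditions on outcomes, leverage or the number of covariates.

For comparison, an estimator that makes first-order use of the covariates has harm of order at least $n^{-1}$ if it is unbiased or linear in the outcomes. So the guarantee can be improved by a factor of order $n$ beyond anything those estimators offer, and no further.

### 1.1. Precedents

Finite-sample costs are known for particular estimators. Miratrix, Sekhon and Yu (2013) study poststratification. Mani et al. (2025) find a variance inflation of order $1/n$ for a regression estimator of a mean when the predictor is uninformative. Kelley and Wager (2026) compare regression adjustments to second order. Cohen and Fogarty (2024) extend the asymptotic guarantee to nonlinear models. Exactly unbiased adjustments are given by Wu and Gagnon-Bartsch (2018), Chang, Middleton and Aronow (2024), and Abadie et al. (2025).

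The closest results that cover all estimators concern admissibility. Joshi (1965) proved that the sample mean is admissible in survey sampling. Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove admissibility of the difference in means in balanced experiments with binary outcomes. They also pool the two groups after reversing the control outcomes, as I do below. Such results rule out a gain at zero cost but do not say how small the cost can be. To my knowledge, the $n^{-2}$ lower bound and its attainment are new.

Several tools are borrowed. Integrating risk against an improper prior goes back to Blyth (1951), and hiding rare extreme values to Bahadur and Savage (1956). The comparison with unbiased estimators uses the argument of Godambe and Joshi (1965). Sample splitting for adjustment is standard [e.g., Wager et al. (2016)]. Searls (1966) and Fuller (1991) showed that pulling in the largest observations can improve an estimated mean.

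## 2. Basic framework

### 2.1. The Neyman model

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i,b_i$ and a fixed row vector $\mathbf z_i$ of $K$ covariates. A simple random sample $A$ of size $n_A$ reveals $Y_i=a_i$. The other $n_B$ subjects form group $B$ and reveal $Y_i=b_i$. Let $T_i$ indicate membership in $A$. The target is $\mathrm{ATE}=\bar a-\bar b$.

Write $p=n_A/n$ and $q=1-p$. Throughout, $\min(p,q)\ge p_0$ for a fixed $p_0>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p_0$ unless otherwise stated.

An estimator is any function, possibly randomized, of the assignments, observed outcomes and covariates. The difference in means is $\widehat{\mathrm{ATE}}_{\rm unadj}=\bar Y_A-\bar Y_B$. Lin's estimator $\widehat{\mathrm{ATE}}_{\rm interact}$ fits a least squares regression in each group and contrasts the two fitted values at $\bar{\mathbf z}$. Two sequences of estimators are *asymptotically equivalent* if they differ by $o_p(n^{-1/2})$.

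### 2.2. Harm

Let $S_a^2$ and $S_b^2$ be the population variances, with divisor $n-1$, and let
$$V=S_a^2/n_A+S_b^2/n_B .$$
This is the expectation of Neyman's variance estimator. It is at least $\operatorname{var}(\widehat{\mathrm{ATE}}_{\rm unadj})$, with equality when the treatment effect is constant.

For given covariates, the **harm** of an estimator $\delta$ is the least $\eta\ge0$ such that
$$E(\delta-\mathrm{ATE})^2\le \operatorname{var}(\widehat{\mathrm{ATE}}_{\rm unadj})+\eta V\qquad\text{for all }(a,b)\in\mathbb R^{2n}.$$
If there is no such $\eta$, the harm is infinite.

The true variance cannot serve as the yardstick in place of $V$. Every data set can be completed to a population with $qa_i+pb_i=0$ for all $i$, and there the difference in means has no error. Every other estimator would then have infinite harm.

### 2.3. Assumptions for asymptotics

Statements about efficiency use Lin's conditions on a sequence of populations, with $K$ fixed.

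**Condition 1.** The population fourth moments of $a_i$, $b_i$ and each covariate are bounded.

**Condition 2.** The population first and second moments of $(a_i,b_i,\mathbf z_i)$, including cross moments, converge. The limiting covariance matrix of $\mathbf z_i$ is nonsingular.

**Condition 3.** The share $p$ converges to a limit in $(0,1)$.

Let $\Delta$ be the amount by which the asymptotic variance of $\sqrt n(\widehat{\mathrm{ATE}}_{\rm unadj}-\mathrm{ATE})$ exceeds that of $\sqrt n(\widehat{\mathrm{ATE}}_{\rm interact}-\mathrm{ATE})$. Lin's Corollary 1.1 shows that $\Delta\ge0$.

## 3. Connections with sampling

This section is informal. Lin draws his intuition from survey sampling, and the same analogy suggests the two rates.

Suppose we sample a fixed share of $n$ leaves to estimate their mean area, adjusting for weight. Areas are of order 1 and well predicted by weight, except that one leaf of ordinary weight has a huge area $h$. When that leaf is missed, the data look benign, so an efficient estimator must adjust. On this event the sample mean is off by order $h/n$, and the adjustment has mean of order $1/n$. Their product can have the harmful sign. It outweighs the usual gain, of order $1/n$, once $h$ is a large multiple of $n$. The variance is then of order 1, so the relative loss is of order $1/n$.

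Nothing can be done in the samples that miss the leaf. But the loss can be recovered in the samples that contain it. Subtracting $\lambda$ times the extreme residual from the estimate gives a relative gain of order $\lambda n$ in this population. In populations without extreme values, the relative cost turns out to be at most of order $\lambda$. Taking $\lambda$ of order $n^{-2}$ therefore pays for the adjustment.

One might hope to repeat the trick and recover this smaller cost as well. The next section shows that this is impossible.

## 4. Lower bounds

Let $m=n^{-1}\sum_i(|a_i-\bar a|+|b_i-\bar b|)$, so that $m^2\le2nV$. All proofs are in the Appendix.

**Theorem 1.** *For any covariates, let $\delta$ be an estimator with finite harm $\eta$. Then at every population,*
$$E(\delta-\widehat{\mathrm{ATE}}_{\rm unadj})^2\le C\eta\,nm^2\le 2Cn^2\eta\,V .$$

**Remarks.** (i) The estimator may be tailored to the population at which the bound is applied. Knowing the right regression coefficients in advance does not help.

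(ii) The proof builds a prior under which the difference in means is exactly the posterior mean. The prior moves all subjects, independently, from one constant population to another. Along the way it spends a fixed amount of time at the given population with probability at least one half, however strongly the covariates predict its outcomes.

(iii) The bound $C\eta\,nm^2$ survives if harm is measured against fourth moments, that is, with $V$ replaced by
$$V_4=n^{-1}\Big[n^{-1}\sum_i\{(a_i-\bar a)^4+(b_i-\bar b)^4\}\Big]^{1/2}.$$

The following benchmark uses classical arguments. Call $\delta$ *linear* if it is a weighted sum of the $Y_i$ whose weights do not depend on the outcomes. Lin's estimator is linear, with generalized inverses used in singular cases.

**Proposition 1.** *If $\delta$ has finite harm $\eta$ and is either linear or unbiased at every population, then $E(\delta-\widehat{\mathrm{ATE}}_{\rm unadj})^2\le Cn\eta V$. Suppose such estimators are asymptotically equivalent to $\widehat{\mathrm{ATE}}_{\rm interact}$ along a sequence satisfying Conditions 1–3 with $\Delta>0$. Then their harms satisfy $\liminf n\eta_n>0$.*

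## 5. Attaining the bound

### 5.1. A guarded adjustment

The estimator has one tuning constant, $L$.

**Train.** Draw $\lfloor n_A/L\rfloor$ subjects at random from $A$ and $\lfloor n_B/L\rfloor$ from $B$. Call this set $H$, and let $\hat a,\hat b$ be its two mean outcomes. Let $R$ be the other $N$ subjects. Of these, $N_A=p'N$ are in $A$ and $N_B=q'N$ are in $B$. For $i\in R$ define
$$x_i=(Y_i-\hat a)/p\ \text{ if }T_i=1,\qquad x_i=-(Y_i-\hat b)/q\ \text{ if }T_i=0 .$$
A *learner* is any rule that turns the data in $H$, together with all the covariates, into scores $(f_i)_{i\in R}$ that sum to zero. Put $s^2=N^{-1}\sum_Rf_i^2$.

**Check.** Place each member of $R$ in a pilot set $P$ independently with probability $1/L$. The scores *pass* if $s>0$ and
$$\max_R|f_i|\le Ls,\qquad \max_P|x_i|\le n^{1/3}s,\qquad U:=\frac{L}{Np'q'}\sum_P(T_i-p')f_ix_i\ge0.9s^2 .$$

**Adjust.** Let $M=R\setminus P$. If the scores pass, put $G=n^{-1}\sum_M(T_i-\bar T_M)f_i$. Otherwise put $G=0$.

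**Trim.** Let $\Psi$ be the sum of the two largest positive parts of $(x_i)_{i\in P}$, minus the sum of the two largest negative parts. Missing terms count as zero. Define
$$\widehat{\mathrm{ATE}}_L=\widehat{\mathrm{ATE}}_{\rm unadj}-G-\frac{L^5}{n^2}\Psi .$$

The *least squares learner* computes slope vectors $\hat{\mathbf Q}_a,\hat{\mathbf Q}_b$ in the two parts of $H$, using zero for a singular fit. It forms $f_i^0=(\mathbf z_i-\bar{\mathbf z}_R)(\hat{\mathbf Q}_a/p+\hat{\mathbf Q}_b/q)$, with root mean square $s_0$ over $R$. It then clips these values to $[-Ls_0/4,\,Ls_0/4]$ and subtracts their mean.

### 5.2. Results

**Theorem 2.** *There is a constant $L_0$, depending only on $p_0$, such that the following hold when $L_0\le L\le n^{1/20}$.*

*(a) For all covariates and every learner, $\widehat{\mathrm{ATE}}_L$ has harm at most $CL^{10}/n^2$.*

*(b) Assume Conditions 1–3, use the least squares learner, and let $L\to\infty$. Then $\widehat{\mathrm{ATE}}_L$ is asymptotically equivalent to $\widehat{\mathrm{ATE}}_{\rm interact}$, and*
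$$n\big[\operatorname{var}(\widehat{\mathrm{ATE}}_{\rm unadj})-E(\widehat{\mathrm{ATE}}_L-\mathrm{ATE})^2\big]\to\Delta .$$

*Both parts also hold for the nonrandomized estimator obtained by averaging over $H$ and $P$.*

**Corollary 2.1.** *Fix $K\ge1$, group sizes satisfying Condition 3, and numbers $\eta_n\ge0$. The following are equivalent.*

*(a) Some sequence of estimators has harm at most $\eta_n$ for all covariate values and is asymptotically equivalent to $\widehat{\mathrm{ATE}}_{\rm interact}$ whenever Conditions 1 and 2 hold.*

*(b) $n^2\eta_n\to\infty$.*

For any fixed fraction of the gain, the order is exactly $n^{-2}$.

**Corollary 2.2.** *Fix a sequence of populations satisfying Conditions 1–3 with $\Delta>0$, and fix $0<\gamma<1$. Consider all estimators whose mean squared error at the $n$th population is at most $\operatorname{var}(\widehat{\mathrm{ATE}}_{\rm unadj})-\gamma\Delta/n$. For large $n$, the infimum of their harms lies between $c/n^2$ and $C/n^2$. Here $c$ and $C$ may depend on $\gamma$ and on the sequence.*

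**Remarks.** (i) Theorem 2(a) allows any learner, including an unrestricted specification search within $H$.

(ii) The adjustment $G$ has mean zero, so all the bias comes from the trimming term. Proposition 1 shows that some bias is necessary to reach the optimal order.

## 6. Further remarks

Freedman listed loss of precision and small-sample bias as separate objections. The results above connect them. Insisting on exact unbiasedness raises the smallest achievable harm by a factor of order at least $n$.

These are results about orders of magnitude. I have not found the best constants, and those in Theorem 2 are too large to recommend $\widehat{\mathrm{ATE}}_L$ for practice. The lower bound also uses the freedom to place a few outcomes far from the rest. It does not apply if harm is assessed only over outcomes in a known finite set, such as $\{0,1\}$.

Within those limits, the findings support Lin's optimism. Adjustment cannot be entirely free, but its unavoidable cost is far smaller than the familiar cost of estimating a regression coefficient.

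## Appendix: Proofs

Put $\sigma^2=S_a^2+S_b^2$, so that $\sigma^2/n\le V\le C\sigma^2/n$. Write $g=\widehat{\mathrm{ATE}}_{\rm unadj}-\delta$ and $D=\widehat{\mathrm{ATE}}_{\rm unadj}-\mathrm{ATE}$. The excess mean squared error of $\delta$ is
$$Eg^2-2E(gD).\tag{1}$$
With $x_i^1=a_i/p$ and $x_i^0=-b_i/q$, the data reveal $x_i^{T_i}$, and
$$D=\frac1n\sum_i(T_i-p)(x_i^1-x_i^0).\tag{2}$$

If $a$ and $b$ are both constant, then $V=D=0$. Finite harm then forces $g=0$ for every assignment.

Harm is unchanged when we shift the origin in either group or change the common unit of measurement, and transform $\delta$ accordingly. In the lower bounds we may therefore assume $\bar a=\bar b=0$ and choose the scale.

### A.1. A path of distributions

**Lemma 1.** *There are constants $0<\kappa\le1/8$ and $C$ with the following property. Let $0<\varepsilon\le1/8$ and $|y^1|,|y^0|\le\kappa^2\varepsilon$. Then there are distributions $\nu_t$, piecewise continuous in $t\in\mathbb R$, of a pair $(x^1,x^0)$ with $x^\tau\in\{y^\tau,\pm1,\pm2\}$, such that:*

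*(a) For $\tau\in\{0,1\}$ and every function $\phi$, the mean $E_t\phi(x^\tau)$ is Lipschitz in $t$, and for $t\ne\pm1$,*
$$\kappa pq\,\frac{d}{dt}E_t\phi(x^\tau)=(\tau-p)\,E_t[\phi(x^\tau)(x^1-x^0)] .$$

*(b) $\nu_t\{(x^1,x^0)\ne(y^1,y^0)\}\le C\varepsilon e^{|t|}$.*

*(c) For $t\ge0$, both $\nu_t\{(x^1,x^0)\ne(2,2)\}$ and $\nu_{-t}\{(x^1,x^0)\ne(-2,-2)\}$ are at most $Ce^{-t}/\varepsilon$.*

*Proof.* Constants in this proof do not depend on $\kappa$, which is chosen last.

Label the values by $j\in\{-2,\dots,2\}$, with positions $X_\tau(j)=j$ for $j\neq0$ and $X_\tau(0)=y^\tau$. Let $\mathbf e_j$ be the unit vectors, and let $J^+=\{0,1,2\}$ and $J^-=\{0,-1,-2\}$. For a path of signed matrices $\Gamma_t$ with row sums $\mu_1$ and column sums $\mu_0$, define the *defects*
$$r_1(j)=\sum_k\Gamma(j,k)[X_1(j)-X_0(k)]-\kappa p\,\dot\mu_1(j),$$
$$r_0(k)=\sum_j\Gamma(j,k)[X_0(k)-X_1(j)]-\kappa q\,\dot\mu_0(k).$$
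They are linear in $\Gamma$, and (a) says that both vanish. Call a vector $v_\tau$ *null* if its total $\sum_jv_\tau(j)$ and its first moment $\sum_jv_\tau(j)X_\tau(j)$ are both zero. We construct a path with small null defects and then remove them.

*Step 1: an approximate solution when $y^1=y^0=0$.* On $J^+\times J^+$ let
$$\Lambda=\begin{pmatrix}-1&p-pq/2&pq/4\\ q-pq/2&3pq/2&q-pq/2\\ pq/4&p-pq/2&-1\end{pmatrix}.$$
Its row sums and column sums are multiples of $(1,-2,1)$. Also
$$\sum_k\Lambda(\cdot,k)(\cdot-k)=p(\mathbf e_2-\mathbf e_0),\qquad\sum_j\Lambda(j,\cdot)(\cdot-j)=q(\mathbf e_2-\mathbf e_0).$$
Let $\ell(t)=\varepsilon e^t/(1+\varepsilon e^t)$, and let $\chi(t)$ be $(1+t)/2$ clipped to $[0,1]$. Put $d^\pm=\dot\ell(\pm t)$ and
$$\Gamma_t^+=(\chi-\ell)\,\mathbf e_0\otimes\mathbf e_0+\ell\,\mathbf e_2\otimes\mathbf e_2+\kappa\dot\ell\,\Lambda,\qquad\Gamma^-_t(j,k)=\Gamma^+_{-t}(-j,-k).$$
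The sum $\Gamma^++\Gamma^-$ has total mass 1. Since $|\ddot\ell|\le\dot\ell$, substitution shows that the defect $r_1$ of $\Gamma^\pm$ is
$$\mp\kappa p\dot\chi\,\mathbf e_0+\big(\text{a null vector on }J^\pm\text{ of size }O(\kappa^2d^\pm)\big).\tag{3}$$
The same holds for $r_0$, with $q$ in place of $p$.

On $J^\pm\times J^\pm$, every entry of $\Gamma^++\Gamma^-$ is at least $c\kappa d^\pm$. This is immediate except at $(0,0)$. There, with $\ell_\pm=\ell(\pm t)$, we have
$$1-\ell_+-\ell_-=(1-\varepsilon^2)(1-\ell_+)(1-\ell_-)>0 .$$
It follows that $d^\pm\le(1-\ell_+)(1-\ell_-)$, so the entry is at least $(1-\varepsilon^2-2\kappa)\max(d^+,d^-)$.

Let $v=(1,1,-4,1,1)$ and
$$\Omega_t=\Gamma_t^++\Gamma_t^-+c_1\kappa\varepsilon\,1\{|t|<1\}\,v\otimes v .$$
For $|t|<1$, both $d^\pm$ lie between $c\varepsilon$ and $C\varepsilon$. The negative entries of $v\otimes v$ lie in row 0 or column 0. So for a small constant $c_1$, all 25 entries of $\Omega_t$ are at least $c\kappa\varepsilon$ when $|t|<1$.

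*Step 2: general $y^1,y^0$.* By Lagrange interpolation, there is a vector $\mathbf k_\tau^\pm$ supported on $J^\pm$ with
$$\sum_j\mathbf k_\tau^\pm(j)X_\tau(j)^l=1\{l=0\}\qquad(l=0,1,2),$$
and $\mathbf k^\pm_\tau-\mathbf e_0=O(\kappa^2\varepsilon)$. Expand $\Gamma^\pm$ in the basis $\mathbf e_j\otimes\mathbf e_k$. Replace $\mathbf e_0$ by $\mathbf k_1^\pm$ in the first factor and by $\mathbf k_0^\pm$ in the second, and call the result $\tilde\Gamma^\pm$.

The moments of degree at most two of $\tilde\Gamma^\pm$ at the new positions equal those of $\Gamma^\pm$ at the old positions. The total and first moment of a defect depend only on these moments and their time derivatives. They are therefore the same as in (3).

Checking the ranges $t<-1$, $|t|<1$ and $t>1$ gives $|\chi-\ell|+\dot\chi\le C\dot\ell/\varepsilon$. Thus the entries of $\Gamma^\pm$ in row 0 and column 0, and their derivatives, are $O(d^\pm/\varepsilon)$. The replacement and the change of positions act only on these entries. Hence they change both the matrix and its defects by $O(\kappa^2d^\pm)$.

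For $|t|>1$, the defects of $\tilde\Gamma^\pm$ are therefore null, supported on $J^\pm$, and $O(\kappa^2d^\pm)$. For $|t|<1$, the terms in $\dot\chi$ cancel in the sum, so the defects of $\tilde\Gamma^++\tilde\Gamma^-$ are null and $O(\kappa^2\varepsilon)$.

Also replace $v\otimes v$ by $v_1\otimes v_0$, where $v_\tau=v+4y^\tau(\mathbf e_2-\mathbf e_1)$. Both factors are null, so this term contributes nothing to the marginals or the defects.

*Step 3: removing the defects.* The vector $\rho^\pm=\pm(\mathbf e_{\pm2}-\mathbf e_{\pm1})$ has total 0 and first moment 1. If $r_1$ and $r_0$ are null, adding
$$r_1\otimes\rho^\pm+\rho^\pm\otimes r_0$$
leaves the marginals unchanged and subtracts $r_1$ and $r_0$ from the defects. For $|t|>1$, repair each $\tilde\Gamma^\pm$ in this way with its own $\rho^\pm$. For $|t|<1$, repair their sum with $\rho^+$.

Let $\nu_t$ be the repaired sum, including the term in $v_1\otimes v_0$. At $t=\pm1$ use a one-sided limit. Then $\nu_t$ has mass 1, Lipschitz marginals and zero defects. The preceding bounds give $|\nu_t-\Omega_t|\le C\kappa\,\Omega_t$ entrywise. For small $\kappa$ we obtain $0\le\nu_t\le2\Omega_t$, which proves (a).

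The entries of $\Omega_t$ other than $(0,0)$ are $O(\varepsilon e^{|t|})$, which proves (b). For $t>1$, those other than $(2,2)$ are $O(1-\ell_+)=O(e^{-t}/\varepsilon)$, and negative times are symmetric. For $0\le t\le1$, (c) is trivial. ∎

### A.2. Proof of Theorem 1

We may assume $m>0$. Let $(y_i^1,y_i^0)=(a_i/p,-b_i/q)$ describe the given population, and put $\theta_i=\max(|y_i^1|,|y_i^0|)$. Choose the scale so that $\sum_i\theta_i=c_2$, a small constant. Then $nm\ge p_0c_2$, so it suffices to prove $Eg^2\le C\eta/n$.

Apply Lemma 1 to subject $i$ with $\varepsilon_i=(\theta_i+c_2/n)/\kappa^2$. For each $t$, draw the subjects' pairs independently from the resulting distributions. Let $E_t$ average over this draw and the experiment. Since $\sum_i\varepsilon_i=2c_2/\kappa^2$, a small $c_2$ ensures that every $\varepsilon_i\le1/8$. By (b), it also ensures that for $|t|\le1$ the given population is drawn with probability at least $1/2$.

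Fix the assignment, and average $g$ over any auxiliary randomization. The result is a function of the independent variables $x_i^{T_i}$, each with finitely many values. The product rule, Lemma 1(a) and (2) give
$$\kappa pq\,\frac{d}{dt}E_tg=\sum_iE_t[g\,(T_i-p)(x_i^1-x_i^0)]=nE_t(gD).$$
This remains true after averaging over assignments. By (c), the distribution converges to a constant population as $t\to\infty$ and as $t\to-\infty$, and $g=0$ at both. Hence $\int_{-h}^hE_t(gD)\,dt\to0$ as $h\to\infty$. Integrating the bound on (1) yields
$$Eg^2\le\int_{-1}^1E_tg^2\,dt\le\int_{-\infty}^\infty E_tg^2\,dt\le\eta\int_{-\infty}^\infty E_tV\,dt,\tag{4}$$
where the first expectation is at the given population.

For any constant $\alpha$,
$$V\le Cn^{-2}\sum_i[(x_i^1-\alpha)^2+(x_i^0-\alpha)^2].$$
With $\alpha=0$, (b) bounds the expected sum by $\sum_i(2\theta_i^2+C\varepsilon_ie^{|t|})\le Ce^{|t|}$. With $\alpha=\pm2$, (c) and $\varepsilon_i\ge c/n$ bound it by $Cn^2e^{-|t|}$. Thus
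$$E_tV\le\frac Cn\min\big(e^{|t|}/n,\ ne^{-|t|}\big).\tag{5}$$
The minimum has integral at most 4, so (4) proves the theorem.

For remark (iii), all outcomes in the construction are bounded by 2, so $V_4\le C(V/n)^{1/2}$. By Jensen's inequality, $E_tV_4$ satisfies (5) with the minimum replaced by its square root. That square root has integral at most 8. ∎

### A.3. The inequality in Proposition 1

Suppose $\delta$ is linear, so that $g=\sum_ig_iY_i$. Constant populations show that $\sum_Ag_i=\sum_Bg_i=0$. Draw all potential outcomes as independent random signs. Given the assignment, $E(Y_iD)$ is constant within each group, so $E(gD)=0$. Then (1) gives $E\sum_ig_i^2\le C\eta/n$. At any centered population, Cauchy–Schwarz now gives $Eg^2\le C\eta\sigma^2$.

Suppose instead that $\delta$ is unbiased. Put $w_i=x_i^1-x_i^0$ and $h=2\sum_i|w_i|$. If $h=0$, then $D=0$ and (1) suffices. Otherwise, independently for each $i$, subtract $h\operatorname{sign}(w_i)$ from $x_i^1$ with probability $|w_i|/h$. The new differences $w_i'$ have mean zero.

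Unbiasedness gives $E(gw_i')=0$. Also $E[g(1-T_i)w_i']=0$, because $x_i^1$ is unobserved when $T_i=0$. Since $T_i-p=q-(1-T_i)$, we get $E(gD)=0$. The population is unchanged with probability at least $1/2$. The expected new value of $V$ is at most $C(\sigma^2/n+h^2/n^2)\le C\sigma^2$. So again $Eg^2\le C\eta\sigma^2$. ∎

### A.4. Proof of Theorem 2(a)

Let $\mathcal H$ record $H$ and its assignments. Given $\mathcal H$, the set $R$ is completely randomized, independently of $P$. Now write
$$x_i^1=(a_i-\hat a)/p,\qquad x_i^0=-(b_i-\hat b)/q,\qquad w_i=x_i^1-x_i^0 .$$
A star on $w_i$ or $\Psi$ means that $\bar a,\bar b$ replace $\hat a,\hat b$. Let $W=\sum_R[(x_i^1)^2+(x_i^0)^2]$. The variance formula for simple random sampling gives
$$E[(\hat a-\bar a)^2+(\hat b-\bar b)^2]\le CL\sigma^2/n,\qquad E\Psi^2\le C\,EW\le Cn\sigma^2.\tag{6}$$

Choose $I$ uniformly from $R\cap B$, and let $\xi$ be the change in $\Psi$ if $I$ is moved to group $A$. We bound both the gain from trimming and the loss from adjustment in terms of $E\xi^2$.

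*Step 1: the gain from trimming.* Write $D=D_0+D_1+D_2$, where
$$nD_0=(\bar T_H-p')\sum_Hw_i^*,\qquad nD_1=\sum_H(T_i-\bar T_H)w_i^*,\qquad nD_2=\sum_R(T_i-p')w_i .$$
Since $|\bar T_H-p'|\le CL/n$, we have $ED_0^2\le CL\sigma^2/n^3$. Next, $D_1$ has mean zero given $H$, $P$ and the assignments in $R$, so $E(\Psi^*D_1)=0$. Also $ED_1^2\le C\sigma^2/n$, and $E(\Psi-\Psi^*)^2\le CL\sigma^2/n$ by (6). Cauchy–Schwarz gives
$$|E[\Psi(D_0+D_1)]|\le CL\sigma^2/n .$$

Condition on $\mathcal H$ and $P$. Let $\bar w^+$ be the mean of $w_i$ over $(R\cap A)\cup\{I\}$. Given this enlarged set, $I$ is uniform on it, so $E[(\Psi+\xi)(w_I-\bar w^+)]=0$. Given the original assignment, the mean of $\bar w^+-w_I$ is $nND_2/[(N_A+1)N_B]$. Therefore
$$E(\Psi D_2)=\frac{(N_A+1)N_B}{nN}\,E[\xi(w_I-\bar w^+)].$$

In each coordinate, $\Psi$ is nondecreasing and 1-Lipschitz. Hence $\xi w_I\ge\xi^2$, and so $\xi(w_I-\bar w^+)\ge[\xi^2-(\bar w^+)^2]/2$. Unconditionally the enlarged set is a simple random sample, so (6) gives $E(\bar w^+)^2\le CL\sigma^2/n$. Altogether,
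$$E(\Psi D)\ge cE\xi^2-CL\sigma^2/n.\tag{7}$$

*Step 2: the loss from adjustment.* Let $\mathcal F$ record $\mathcal H$, $P$ and the assignments in $P$. Given $\mathcal F$, the set $M$ is completely randomized. So for some factor $0\le\omega\le n^{-2}$,
$$E[\tfrac32G^2-2GD\mid\mathcal F]=1\{\text{pass}\}\,\omega Z,$$
where
$$Z=\tfrac32\sum_M(f_i-\bar f_M)^2-2\sum_M(f_i-\bar f_M)w_i .$$

Condition on $\mathcal H$. We may assume $s>0$ and $\max_R|f_i|\le Ls$, since otherwise the scores fail. Put $u=n^{1/3}s$. Clip $x_i^1$ and $x_i^0$ to $[-u,u]$, and let $\tilde w_i$ and $\tilde U$ be the resulting versions of $w_i$ and $U$. Put $o_i=w_i-\tilde w_i$ and $\mu=N^{-1}\sum_Rf_i\tilde w_i$. Then $\tilde U$ has mean $\mu$.

Call the draw *typical* if $|P|\le2N/L$ and
$$|\tilde U-\mu|\le0.01s^2,\qquad\Big|\frac1N\sum_Mf_i\tilde w_i-\Big(1-\frac1L\Big)\mu\Big|\le0.01s^2,\qquad\Big|\frac1N\sum_Mf_i\Big|\le\frac{0.001s}{n^{1/3}} .$$

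Hoeffding's (1963) inequality applies to a sum of at most $N$ terms, bounded by $h$ in absolute value, that are independent or sampled without replacement. It bounds the probability of a deviation $t$ from the mean by $2\exp[-t^2/(2Nh^2)]$. Apply it to the pilot indicators given the assignment. For $\tilde U$, apply it again to the conditional mean, which is a constant plus a sum over $R\cap A$. The terms of $\tilde U$ are $O(L^2n^{1/3}s^2/N)$, and the other three conditions give exponents at least as large in order. So an atypical draw has probability at most
$$C\exp(-cn^{1/3}/L^4)\le C/n^2.\tag{8}$$

If the scores pass, Cauchy–Schwarz applied to $U\ge0.9s^2$ gives
$$Ns^2\le CL^2W,\tag{9}$$
and hence $Z\le CL^2W$. By (6) and (8), atypical draws contribute at most $CL^2\sigma^2/n^3$ to $E[\tfrac32G^2-2GD]$.

If the scores pass and the draw is typical, then $U=\tilde U$ and $\mu\ge0.89s^2$. For $L\ge20$ it follows that $\sum_M(f_i-\bar f_M)\tilde w_i\ge0.8Ns^2$. Let $k$ be the number of $i\in R$ with $o_i\ne0$. Maximizing over $s$ and then using Cauchy–Schwarz,
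$$Z\le-0.1Ns^2+4Ls\sum_R|o_i|\le\frac{40L^2}N\Big(\sum_R|o_i|\Big)^2\le\frac{40L^2k}N\sum_Ro_i^2.\tag{10}$$

*Step 3: comparing missed and observed outliers.* Continue to condition on $\mathcal H$. Call a pilot member *extreme* if $|x_j|>u$. Let $F$ be the event that $|P|\le2N/L$ and no pilot member is extreme. It contains the event on which (10) was derived. Let $F_i$ be the event that $i\in P\cap B$ and at most one other pilot member is extreme. I claim that
$$k\Pr(F)\le CL^2\Pr(F_i)\qquad\text{whenever }o_i\ne0.\tag{11}$$

A *configuration* is a value of $P$ together with its assignments. Adding a specified subject in a specified group multiplies a configuration's probability by $1/(L-1)$ times that group's share of $R\setminus P$. If $|P|\le2N/L+2$ and $L_0$ is large, this factor lies between $c/L$ and 1.

Take a configuration in $F$ and any $j$ with $o_j\ne0$. Delete $i$ and $j$ if present, and insert $i$ in group $B$. If $j\ne i$, also insert $j$ in a group where it is extreme. The new configuration lies in $F_i$, and its probability is at least $c/L^2$ times the old one. It determines $j$, as the only extreme member other than $i$, or as $i$ if there is none. It also determines the old configuration up to nine possibilities. Summing over configurations and over $j$ proves (11).

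On $F_i$, the function $\Psi$ has slope 1 in coordinate $i$ outside $[-u,u]$. This is why $\Psi$ uses two order statistics on each side. Thus $|\xi|\ge|o_i|$ on $F_i\cap\{I=i\}$, and
$$E(\xi^2\mid\mathcal H)\ge N_B^{-1}\sum_R\Pr(F_i)\,o_i^2 .$$
Combining this with (10), (11) and the bound for atypical draws gives
$$E[\tfrac32G^2-2GD]\le CL^4E\xi^2/n^2+CL^2\sigma^2/n^3.\tag{12}$$

*Step 4: conclusion.* Let $\lambda=L^5/n^2$. Here $g=G+\lambda\Psi$, so $g^2\le\frac32G^2+3\lambda^2\Psi^2$. By (6), (7) and (12), the excess (1) is at most
$$(CL^4-cL^5)\,E\xi^2/n^2+CL^{10}\sigma^2/n^3 .$$
The first term is nonpositive if $L_0$ is large. The second is at most $CL^{10}V/n^2$. By Jensen's inequality, averaging over $H$ and $P$ cannot increase the mean squared error. ∎

### A.5. Proof of Theorem 2(b)

Constants here may depend on the sequence of populations. Let $f_i^*=(\mathbf z_i-\bar{\mathbf z})\beta_n$ be the population least squares fit to $w_i^*$. The slopes $\beta_n$ converge to some $\beta$. Put $G^*=n^{-1}\sum_i(T_i-p)f_i^*$.

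Lin's estimator equals $\widehat{\mathrm{ATE}}_{\rm unadj}-n^{-1}\sum_i(T_i-p)\mathbf z_i\hat\beta$. Here $\hat\beta$ is the slope in $A$ divided by $p$, plus the slope in $B$ divided by $q$. Chebyshev's inequality gives $\hat\beta\to\beta$ in probability. Hence
$$\widehat{\mathrm{ATE}}_{\rm interact}=\widehat{\mathrm{ATE}}_{\rm unadj}-G^*+o_p(n^{-1/2}).\tag{13}$$

Under Conditions 1–3, the central limit theorem for simple random sampling [Hájek (1960)] applies to $\sqrt nD$, $\sqrt nG^*$ and $\sqrt n(D-G^*)$. Each converges to a centered normal law whose variance is the limit of its variances. Since $G^*$ is uncorrelated with $D-G^*$, the limiting variance of $\sqrt nG^*$ is $\Delta$.

By (6), $n\lambda^2E\Psi^2\to0$. It therefore suffices to prove $nE(G-G^*)^2\to0$. Jensen's inequality then covers the averaged estimator as well.

First,
$$E(G^*\mid\mathcal F)=n^{-1}\sum_{i\notin M}(T_i-\bar T_M)f_i^* .$$
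Given their sizes, $A\setminus M$ and $B\setminus M$ are each simple random samples of the population. So this quantity has second moment $O(1/(nL))$. Next,
$$nE\big[\{G-G^*+E(G^*\mid\mathcal F)\}^2\,\big|\,\mathcal F\big]\le Z_n:=\frac1n\sum_R\big(1\{\text{pass}\}f_i-f_i^*\big)^2 .$$
It remains to show that $EZ_n\to0$.

The training slope $\hat{\mathbf Q}_a/p+\hat{\mathbf Q}_b/q$ converges in probability to $\beta$, so $n^{-1}\sum_R(f_i^0-f_i^*)^2=o_p(1)$. If $\beta=0$, then $s\le s_0=o_p(1)$, and so $Z_n=o_p(1)$.

If $\beta\ne0$, then $s_0$ has a positive limit. Bounded fourth moments make the clipping negligible as $L\to\infty$. Thus $n^{-1}\sum_R(f_i-f_i^*)^2=o_p(1)$ and $s/s_0\to1$ in probability. Each of the three checks holds with probability tending to one:

- The first holds because $|f_i|\le Ls_0/2$.
- The second holds because $\max_{i,\tau}|x_i^\tau|=O_p(n^{1/4})$. For the same reason, clipping at $u$ has no effect.
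- The third follows from (8), since $\mu=n^{-1}\sum_if_i^*w_i^*+o_p(1)=s^2+o_p(1)$.

So $Z_n=o_p(1)$ in this case too.

Finally, $Z_n\le C$ when the training slope is within distance 1 of $\beta$. By Chebyshev's inequality for the training moments, this event fails with probability $O(L/n)$. In all cases $W\le CLn$, so (9) gives $Z_n\le CL^3$. Since $L^4/n\to0$, we conclude that $EZ_n\to0$. ∎

### A.6. The remaining statements

If $\delta$ is asymptotically equivalent to Lin's estimator, then (13) and Fatou's lemma give
$$\liminf nEg^2\ge\Delta.\tag{14}$$
Since $nV$ is bounded under Condition 1, this completes Proposition 1.

*Corollary 2.1.* Suppose $n^2\eta_n\to\infty$. Use Theorem 2 with $L=\min\{n^{1/20},(n^2\eta_n/C)^{1/10}\}$, and use the difference in means whenever $L<L_0$.

Conversely, fix $0<\pi<1$. Let $a_i=b_i$ equal the first covariate, an indicator with $\lfloor\pi n\rfloor$ ones. Choose any other covariates to satisfy Conditions 1 and 2. Then $G^*=D$, so $\Delta\ge4\pi(1-\pi)$, while $m\to4\pi(1-\pi)$. Theorem 1 and (14) give $\liminf n^2\eta_n\ge c/\pi$, where $c$ depends only on $p_0$. Now let $\pi\downarrow0$.

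*Corollary 2.2.* By (1), the required gain implies $\gamma\Delta/n\le2(V\,Eg^2)^{1/2}$. Theorem 1 and $V=O(1/n)$ then give $\eta\ge c/n^2$.

For the upper bound, some fixed $L$ must deliver the required gain for all large $n$. Otherwise, choose increasing sample sizes $n_L\ge L^{20}$ at which the integers $L\ge L_0$ fail, and use $L$ for $n_L\le n<n_{L+1}$. This contradicts Theorem 2(b). Theorem 2(a), applied with the fixed $L$, finishes the proof. ∎
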